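\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}
\newtheorem{example}{Example}
\newtheorem*{problem*}{Open Problem}

\newcommand{\poly}{\mathrm{poly}}
\newcommand{\CK}{\mathrm{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}

\title{Sofic Shifts of Polynomial Block Complexity Can Have\\ Linear Resource-Bounded Kolmogorov Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Destombes and Romashchenko constructed effective shifts on $\Z^2$ of polynomial block complexity that fail to be sofic because their $n\times n$ patterns have super-linear time-bounded Kolmogorov complexity. We show that ``super-linear'' cannot be weakened to ``linear.'' For every computable time bound we construct a \emph{sofic} shift on $\Z^2$ of polynomial block complexity in which all $n\times n$ patterns have time-bounded complexity $\Omega(n)$. We also find the exact threshold for their hierarchical construction. Given a computable sequence of integers $n_k\ge2$, all computable sequences of binary $n_k\times n_k$ substitutions generate sofic shifts if and only if $n_k=O(n_1\cdots n_{k-1})$. In the proof, infinitely many levels of a tiling use the same wires, and each level restores what it has borrowed, as in catalytic computation.
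\end{abstract}

\section{Introduction}

A two-dimensional \emph{shift} is a set of colorings of $\Z^2$ by a finite alphabet, specified by a family of forbidden finite patterns. It is a \emph{shift of finite type} (SFT) if this family can be chosen finite, and it is \emph{effective} if the family can be enumerated by an algorithm. Between these two classes lie the \emph{sofic} shifts, the letter-to-letter images of SFTs. In an SFT, an $n\times n$ square interacts with the rest of the plane through $O(n)$ bits. This is the usual guide to deciding whether an effective shift is sofic.

Many shifts that stay well below this bound are sofic. This is so for large classes of substitution shifts (Mozes~\cite{mozes}) and for shifts generated by a computable sequence of substitutions taken from a finite list (Aubrun and Sablik~\cite{as-sadic}). The fixed-point method of Durand, Romashchenko and Shen~\cite{drs} gave further examples, such as Westrick's seas of squares~\cite{westrick} and the sparse shifts of Destombes~\cite{destombes}. Callard, Guillon, Paviet Salomon and Vanier~\cite{cgpv} recently unified these results in a criterion that allows substitutions of growing sizes over growing alphabets, under sublinear bounds on the information handled at each level. Our subject is the shifts that need a full $\Theta(n)$ bits. Two examples set the scene.

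\begin{example}[complex tilings]\label{ex:dls}
Durand, Levin and Shen~\cite{dls} proved that a non-empty SFT always has a configuration whose $n\times n$ patterns have Kolmogorov complexity $O(n)$. They also built an SFT in which all these patterns have complexity $\Omega(n)$. That SFT has exponential \emph{block complexity}: the number of its $n\times n$ patterns is $2^{\Omega(n)}$.
\end{example}

\begin{example}[hierarchical shifts]\label{ex:dr}
Destombes and Romashchenko~\cite{dr} observed that the upper bound of Example~\ref{ex:dls} holds even for \emph{time-bounded} Kolmogorov complexity. This gave them effective non-sofic shifts of polynomial block complexity. Take binary matrices $R_k$ of size $n_k\times n_k$, and put $N_k=n_1\cdots n_k$. Start from the one-letter patterns $Q_0^0=0$ and $Q_0^1=1$. Obtain $Q_k^0$ by replacing every entry $z$ of $R_k$ with $Q_{k-1}^z$, and let $Q_k^1$ be the complement of $Q_k^0$. Consider the configurations that, for every $k$, can be cut along a grid into copies of $Q_k^0$ and $Q_k^1$.

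The matrices can be computable and still incompressible within a prescribed time. Then a pattern of side $N_k$ holds about $n_k^2$ bits of time-bounded complexity. In~\cite{dr} the sizes are $n_k=N_{k-1}^c$ with $c\ge3$. The argument applies whenever $n_k^2/N_k=n_k/N_{k-1}$ is unbounded, and it says nothing when $c=1$.
\end{example}

One might expect the linear bound to be improvable for shifts of polynomial block complexity. For an SFT with so few patterns it does improve to $o(n)$, because the border of a large square can be compressed with a dictionary. There is also an informal reason to doubt that Example~\ref{ex:dr} is sofic for $c=1$. To keep all copies of $R_k$ equal, we seem to need about $N_k$ wires across every square of side $N_k$, which is a fixed fraction of the plane. Infinitely many levels with unrelated matrices compete for this space.

We prove that both expectations are wrong.
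\begin{itemize}
\item The shifts of Example~\ref{ex:dr} with computable $n_k$ and $R_k$ are sofic whenever $n_k=O(N_{k-1})$. The same holds for arbitrary computable sequences of substitutions of these sizes over a fixed finite alphabet. Hence the argument of~\cite{dr} finds all the computable size sequences for which a non-sofic example exists (Theorem~\ref{th:threshold}).
\item For every computable time bound there is a sofic shift of polynomial block complexity in which every $n\times n$ pattern has time-bounded complexity $\Omega(n)$ (Theorem~\ref{th:deep}).
\item There is a sofic shift of polynomial block complexity such that every non-empty subshift of every SFT covering it has block complexity $2^{\Omega(n)}$ (Corollary~\ref{cor:covers}).
\end{itemize}

The idea is that a level does not need wires of its own. It adds its copies of $R_k$ to wires that already carry the data of higher levels, and later subtracts what it should have added. A short checksum evaluates the sum of the squares of all errors. If this sum vanishes, then the copies were correct and, for the same reason, the higher levels get their data back unchanged.

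\begin{remark}
Computing with memory whose unknown contents must be restored is the \emph{catalytic computation} of Buhrman, Cleve, Kouck\'y, Loff and Speelman~\cite{bckls}. It has been used to test equality in communication protocols~\cite{psw} and to compute frequency moments of data streams~\cite{becker,kkk}. Our Lemma~\ref{l:protocol} is a protocol of this kind, combined with the convexity argument familiar from Behrend's construction~\cite{behrend}. The hierarchical wiring follows the tradition of Robinson~\cite{robinson} and Mozes~\cite{mozes}, and control of the substitutions by a one-dimensional effective shift appears in~\cite{as-sadic}. The new step is the catalytic sharing of wires between the levels of a tiling.
\end{remark}

Section~\ref{s:prelim} collects the definitions and the two theorems that we use without proof. In Section~\ref{s:main} we state a sufficient condition for soficness and derive the results above from it. The condition is proven in Section~\ref{s:proof}, with the choice of numerical parameters left to the Appendix.

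\section{Preliminaries}\label{s:prelim}

\paragraph{Shift spaces}
A pattern is \emph{globally admissible} for a shift if it occurs in one of its configurations. The block complexity counts such patterns of size $n\times n$. An SFT \emph{covers} a sofic shift if it is mapped onto that shift by a letter-to-letter projection. Soficness is preserved by finite products, by imposing finitely many local constraints, and by projections. It is also preserved by automorphisms of the group $\Z^2$. We use the following strengthening of a theorem of Hochman~\cite{hochman}.

\begin{theorem}[\cite{as-lift,drs}]\label{th:lift}
Let $Y$ be an effective shift on $\Z$. The configurations $(c,r)\mapsto y_c$ with $y\in Y$ form a sofic shift on $\Z^2$.
\end{theorem}

After a change of coordinates, the same is true with $y_r$, $y_{c+r}$ or $y_{c-r}$ in place of $y_c$. We always write $c$ for a column and $r$ for a row. Logarithms are binary.

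\paragraph{Hierarchical shifts}
We need rectangular substitutions as well as square ones.

\begin{notation}
Given integers $a_k,b_k\ge2$ for $k\ge1$, we put $W_0=H_0=1$ and
\[
W_k=a_1\cdots a_k,\qquad H_k=b_1\cdots b_k,\qquad A_k=W_kH_k,\qquad s_k=\min\{W_{k-1},H_{k-1}\}.
\]
For a finite alphabet $\Sigma$, we denote by $\Gamma$ the set of all maps $\Sigma\to\Sigma$.
\end{notation}

A \emph{substitution} of size $a_k\times b_k$ is a table $\sigma_k$ with entries $\sigma_k[u,v]\in\Gamma$, where $0\le u<a_k$ and $0\le v<b_k$. It replaces a letter $z$ with the rectangle that has the letter $\sigma_k[u,v](z)$ in column $u$ and row $v$. A set $\cD$ of sequences $\sigma=(\sigma_1,\sigma_2,\ldots)$ is \emph{effectively closed} if it is defined by an enumerable list of forbidden prefixes. For computable sizes, a single computable sequence forms such a set.

A \emph{grid} is a pair $(\xi,\eta)$ of sequences of residues $\xi_k \bmod W_k$ and $\eta_k\bmod H_k$ such that $\xi_{k+1}\equiv\xi_k\pmod{W_k}$ and $\eta_{k+1}\equiv\eta_k\pmod{H_k}$. It divides the columns into \emph{$k$-intervals} $\xi_k+iW_k+[0,W_k)$, $i\in\Z$. In the same way it divides the rows into $k$-intervals of length $H_k$. The product of a $k$-interval of columns and a $k$-interval of rows is a \emph{block of rank $k$}. For $k\ge1$, such a block is the \emph{parent} of an $a_k\times b_k$ array of blocks of rank $k-1$, its \emph{children}.

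\begin{definition}\label{d:shift}
A \emph{parsing} for $\sigma$ consists of a grid and a letter $z(B)\in\Sigma$ for every block $B$, such that
\[
z(B)=\sigma_k[u,v]\bigl(z(B')\bigr)
\]
whenever $B$ is the child in position $(u,v)$ of a block $B'$ of rank $k$. The letters of the blocks of rank $0$ form a configuration. We denote by $\cS(\sigma)$ the set of all configurations obtained in this way, and we put $\cS(\cD)=\bigcup_{\sigma\in\cD}\cS(\sigma)$.
\end{definition}

By compactness, $\cS(\cD)$ is a non-empty shift for every non-empty closed $\cD$. A binary matrix $R_k$ defines the substitution $\sigma_k[u,v](z)=z\oplus R_k[u,v]$ over $\{0,1\}$. We write $\cS(R)$ for the shift given by a sequence $R=(R_k)$ of such matrices. For square matrices, this is the shift of Example~\ref{ex:dr}.

\paragraph{Kolmogorov complexity}
We fix a universal machine that simulates any other machine with a constant increase in the length of programs and a polynomial increase in time, see~\cite{li-vitanyi}. The length of a shortest program printing $x$ is denoted by $\CK(x)$. If only programs that stop within $t$ steps are allowed, we write $\CK^t(x)$. The latter quantity is computable from $x$ and $t$. The following theorem is the obstacle to soficness used in Example~\ref{ex:dr}.

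\begin{theorem}[{\cite[Theorem~3]{dr}}, implicit in \cite{dls}]\label{th:dls}
For each non-empty sofic shift on $\Z^2$ there are a bound $T(n)=2^{O(n^2)}$ and a configuration of the shift whose $n\times n$ patterns $P$ all satisfy $\CK^{T(n)}(P)=O(n)$.
\end{theorem}

\section{Linear resource-bounded complexity is compatible with soficness and low block complexity}\label{s:main}

Our main technical result is the following sufficient condition. It places no restriction on the time needed to compute the substitutions.

\begin{theorem}\label{th:main}
Let $\Sigma$ be a finite alphabet, and let $a_k,b_k\ge2$ be computable sequences such that, for $k\ge2$,
\[
b_k=O(W_{k-1})\qquad\text{and}\qquad \log A_k=O(\log s_k).
\]
Then $\cS(\cD)$ is sofic for every non-empty effectively closed set $\cD$ of sequences of substitutions over $\Sigma$ with sizes $a_k\times b_k$.
\end{theorem}

The first assumption says that the table $\sigma_k$ has $O(W_k)$ entries, that is, a bounded number for each column of a block of rank $k$. The second says that both sides of a block are polynomially bounded in the shorter side of its children. We prove the theorem in Section~\ref{s:proof}. Here we derive its consequences.

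\begin{theorem}\label{th:threshold}
Let $n_k\ge2$ be a computable sequence, and let $N_k=n_1\cdots n_k$. The following are equivalent:
\begin{itemize}
\item[(i)] $n_k=O(N_{k-1})$;
\item[(ii)] for every finite alphabet and every non-empty effectively closed set $\cD$ of sequences of $n_k\times n_k$ substitutions over it, the shift $\cS(\cD)$ is sofic;
\item[(iii)] for every computable sequence $R$ of binary $n_k\times n_k$ matrices, the shift $\cS(R)$ is sofic.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th:deep}
For every computable $T(n)$ there is a non-empty sofic shift on $\Z^2$ in which all globally admissible $n\times n$ patterns $P$ satisfy
\begin{itemize}
\item[(i)] $\CK(P)=O(\log n)$, and
\item[(ii)] $\CK^{T(n)}(P)\ge n/8-O(\log n)$.
\end{itemize}
In particular, the block complexity of this shift is bounded by a polynomial.
\end{theorem}

By Theorem~\ref{th:dls}, the order of growth in (ii) is the best possible once $T(n)\ge2^{n^3}$.

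\begin{corollary}\label{cor:covers}
There is a non-empty sofic shift $\cS$ on $\Z^2$ of polynomial block complexity with the following property. If $\hat\cS$ is any SFT covering $\cS$, then every non-empty shift contained in $\hat\cS$ has at least $2^{m/32-1}$ globally admissible $m\times m$ patterns, for all large $m$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:deep} with $T(n)=2^{n^3}$. Fix $m$ so large that the forbidden patterns of $\hat\cS$ fit in an $m\times m$ square. Let $p$ be the number of $m\times m$ patterns of the given subshift of $\hat\cS$. For $n$ divisible by $m$, take an $n\times n$ square in a configuration of this subshift, and let $P$ be its projection to $\cS$.

The frame of thickness $m$ around the square consists of $4n/m+4$ patterns of size $m\times m$. With a fixed dictionary, each of them is described by $\lceil\log p\rceil$ bits. Given the frame, we can list in time $2^{O(n^2)}$ all the ways to fill it without creating a forbidden pattern. Each filling, together with the original exterior, is a configuration of $\hat\cS$. So the fillings have only $\poly(n)$ different projections, and $P$ is one of them. For large $n$ we obtain
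\[
n/8-O(\log n)\le\CK^{T(n)}(P)\le(4n/m+4)\lceil\log p\rceil+O(\log n).
\]
Letting $n$ grow, we get $\lceil\log p\rceil\ge m/32$.
\end{proof}

This is also optimal up to the constant in the exponent: by Theorem~\ref{th:dls}, every non-empty SFT contains a non-empty shift of block complexity $2^{O(m)}$.

\begin{proof}[Proof of Theorem~\ref{th:threshold}]
Under (i) we have $A_k=N_k^2=O(N_{k-1}^4)$, so Theorem~\ref{th:main} gives (ii). Statement (iii) is a special case of (ii).

The implication from (iii) to (i) is the argument of~\cite{dr}. Put $t_k=2^{N_k^3}$, and let $R_k$ be the first matrix in the lexicographic order with $\CK^{t_k}(R_k)\ge n_k^2$. It exists by counting, and it can be computed from $k$. If $\cS(R)$ is sofic, take a parsing of the configuration given by Theorem~\ref{th:dls}. The pattern on a block of rank $k$ can be produced from $O(N_k)$ bits in time $2^{O(N_k^2)}$. The letters in the lower left corners of its children form $R_k$ or the complement of $R_k$. Hence $n_k^2\le\CK^{t_k}(R_k)=O(N_k)$ for large $k$, which is~(i).
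\end{proof}

\begin{remark}
For the incompressible matrices used in this proof, we have shown that the necessary condition of Theorem~\ref{th:dls} is also sufficient for $\cS(R)$ to be sofic.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:deep}]
To get a linear bound for all $n$, we use elongated blocks, so that each level serves a whole range of sizes. We build two shifts $\cS_1$ and $\cS_2$ with complementary ranges and take their product. For $i\in\{1,2\}$ and $k\ge1$, let
\[
W_k=2^{\,i4^k},\qquad H_k=2^{\,i(4^k-1)/3}.
\]
For $k\ge2$ this means that $b_k=W_{k-1}$ and $a_k=W_{k-1}^3$. Also $H_k^3\le W_k\le4H_k^3$. Thus both assumptions of Theorem~\ref{th:main} hold.

Put $t_k=\bigl(W_k+\max_{n\le W_k}T(n)\bigr)^k$. Call a binary $a_k\times b_k$ matrix \emph{good} if every string $w$ obtained by concatenating one or more consecutive columns satisfies $\CK^{t_k}(w)\ge|w|/2$. A random matrix fails to be good with probability at most
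\[
a_k\sum_{j\ge1}2^{-jb_k/2}\le2\,b_k^3\,2^{-b_k/2}.
\]
This is less than $1$ for $k\ge3$, since then $b_k\ge2^{16}$. Let $R_k$ be the first good matrix for $k\ge3$, and let $R_1$ and $R_2$ be zero matrices. The sequence $R$ is computable, so $\cS_i=\cS(R)$ is sofic by Theorem~\ref{th:main}.

\begin{claim}\label{c:upper}
Every globally admissible $n\times n$ pattern $P$ of $\cS_i$ satisfies $\CK(P)=O(\log n)$.
\end{claim}

\begin{proof}
Take the least $k\ge2$ with $H_k\ge n$. For large $n$ we have $H_{k-1}<n$, and hence $W_k=W_{k-1}^4\le(4n^3)^4$. An occurrence of $P$ lies in a $2\times2$ array of blocks of rank $k$. So $P$ can be computed from $n$, the letters of these four blocks, and its position in the array.
\end{proof}

\begin{claim}\label{c:lower}
If $k$ is large and $W_k^{1/2}\le n\le W_k$, then every globally admissible $n\times n$ pattern $P$ of $\cS_i$ satisfies $\CK^{T(n)}(P)\ge n/8-O(\log n)$. The same bound holds for every pattern of $\cS_1\times\cS_2$ whose $i$-th component is $P$.
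\end{claim}

\begin{proof}
Since $n\ge2H_k$, an occurrence of $P$ covers a whole $k$-interval of rows. Since $n\le W_k$, at least $n/2$ of its columns belong to a single $k$-interval. Therefore, in some block of rank $k$, it covers at least
\[
\frac{n}{2W_{k-1}}-2\ \ge\ \frac{n}{4W_{k-1}}
\]
consecutive full columns of children. Here we used $n\ge W_{k-1}^2\ge8W_{k-1}$. The lower left letters of these children give the corresponding columns of $R_k$, up to complementing all bits at once. These columns form a string $w$ of length at least $n/4$, as $b_k=W_{k-1}$.

We can extract $w$ in polynomial time from $P$, or from a pattern having $P$ as a component, with $O(\log n)$ additional bits. For large $k$, the bound $t_k$ leaves enough time to run a program for $T(n)$ steps and then do the extraction. Since $\CK^{t_k}(w)\ge n/8$, the claim follows.
\end{proof}

Claim~\ref{c:lower} applies to $2^{2k-1}\le\log n\le2^{2k}$ when $i=1$, and to $2^{2k}\le\log n\le2^{2k+1}$ when $i=2$. These ranges cover all large $n$. Hence $\cS_1\times\cS_2$ has the required properties.
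\end{proof}

\section{Borrowed registers}\label{s:proof}

In this section we prove Theorem~\ref{th:main}. Every block will \emph{guess} the table entry that produces its letter from the letter of its parent. Sparse wires make the letters agree with the guesses (Section~\ref{s:wires}). The main task is to verify the guesses. This is done by machines that run upwards along certain columns and obey instructions written on the rows (Sections~\ref{s:machines} and~\ref{s:programs}). We begin with the algebraic identity on which the verification rests.

\subsection{Checking many copies at once}

Suppose that a machine reads $\mu$ alleged copies of a long vector $x$. It is shown the true vector only twice, before the first copy and after the last one. Its own memory is too small for $x$, but it can borrow registers that are filled with other data.

\begin{lemma}\label{l:protocol}
Let $x_h$ and $y_{i,h}$ be integers in $[0,L)$, for $1\le h\le g$ and $1\le i\le\mu$. Let $U\ge\mu gL^2$. Start with $S=0$ and with arbitrary residues $G_1,\ldots,G_g$, and perform the following three stages modulo $U$:
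\begin{center}
\begin{tabular}{lll}
\textup{opening}, for each $h$: & $S\leftarrow S+2x_hG_h$; & \\[2pt]
\textup{reading}, for each $i$ and $h$: & $S\leftarrow S+y_{i,h}^2$, & then $G_h\leftarrow G_h+y_{i,h}$;\\[2pt]
\textup{closing}, for each $h$: & $S\leftarrow S+\mu x_h^2-2x_hG_h$, & then $G_h\leftarrow G_h-\mu x_h$.
\end{tabular}
\end{center}
At the end, $S=0$ if and only if $y_{i,h}=x_h$ for all $i$ and $h$. In this case every $G_h$ has its initial value again.
\end{lemma}

\begin{proof}
Between the opening and the closing, $G_h$ increases by $\sum_iy_{i,h}$. So its initial value cancels, and the final value of $S$ is congruent to
\[
\sum_h\Bigl(\sum_iy_{i,h}^2-2x_h\sum_iy_{i,h}+\mu x_h^2\Bigr)=\sum_{h}\sum_i(y_{i,h}-x_h)^2.
\]
This integer lies in $[0,U)$. It is therefore divisible by $U$ exactly when all the squares vanish. In that case we have added $\mu x_h$ to $G_h$ and then subtracted it.
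\end{proof}

Each register will hold a logarithmically long portion of a substitution table. Then $\log U=O(\log L)$, and the borrowed memory exceeds the length of $x$ only by a constant factor. This is why Theorem~\ref{th:main} loses no logarithmic factor.

\subsection{Levels of rows and columns}\label{s:levels}

We first normalize the sizes. The next lemma is proven in the Appendix.

\begin{lemma}\label{l:parameters}
In proving Theorem~\ref{th:main} we may assume that there are positive integers $M,D,K$ and computable sequences of powers of two $q_k=2^{j_k}$ and $E_k$ such that, for all $k\ge2$,
\begin{itemize}
\item[\textup{(P1)}] $b_k\le MW_{k-1}$ and $A_k\le s_k^D$;
\item[\textup{(P2)}] $j_k<j_{k+1}$, \ $j_k\equiv k\pmod3$, and $q_{k+1}\le s_k^{1/3}$;
\item[\textup{(P3)}] $16A_k\le E_k\le32A_k$ and $E_k\le q_{k+K}$.
\end{itemize}
Moreover, $s_2$ can be made arbitrarily large without changing $M,D,K$.
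\end{lemma}

Thus an inequality that holds for all large $s_k$, with constants depending only on $M,D,\Sigma$, can be assumed for every $k\ge2$. We use finitely many such inequalities without further comment.

Let $\Lambda$ be the ring of $2$-adic integers. For $x\in\Lambda$, let $\nu(x)$ be the largest $j$ such that $2^j$ divides $x$, with $\nu(0)=\infty$. A \emph{ruler of phase} $\omega\in\Lambda$ is a sequence $\tau\in\{0,1,2\}^\Z$ such that $\tau_i\equiv\nu(\omega+i)\pmod3$ whenever $\omega+i\ne0$. There is at most one index with $\omega+i=0$. We call it \emph{exceptional}, and the value of the ruler there is arbitrary. Four rulers are enough to compare valuations locally.

\begin{lemma}\label{l:rulers}
Let $\tau,\tau',\tau^+,\tau^-$ be rulers of phases $\alpha,\beta,\omega^+,\omega^-$. Consider the condition
\begin{equation}\label{eq:sync}
\text{for all $c,r$ and both signs, at least two of }\ \tau_c,\ \tau'_r,\ \tau^{\pm}_{c\pm r}\ \text{ are equal.}
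\end{equation}
\begin{itemize}
\item[(a)] Condition \eqref{eq:sync} implies $\omega^\pm=\alpha\pm\beta$. The converse holds if $\alpha\notin\Z$.
\end{itemize}
Assume \eqref{eq:sync}, and write $x=\alpha+c$ and $y=\beta+r$. Call the cell $(c,r)$ a \emph{junction} if $\tau_c=\tau'_r$ and at least one of $\tau^+_{c+r},\tau^-_{c-r}$ differs from this value. Call it an \emph{overpass} if $\tau_c\ne\tau'_r=\tau^+_{c+r}$.
\begin{itemize}
\item[(b)] If $(x,y)\ne(0,0)$, the cell is a junction if and only if $\nu(x)=\nu(y)$.
\item[(c)] Let $y\ne0$. If the cell is an overpass, then $\nu(x)>\nu(y)$. If $\nu(y)<\nu(x)<\infty$ and $\nu(x)\not\equiv\nu(y)\pmod3$, then the cell is an overpass.
\end{itemize}
\end{lemma}

\begin{proof}
We use two facts. If $\nu(x)\ne\nu(y)$, then both $x+y$ and $x-y$ have valuation $\min\{\nu(x),\nu(y)\}$. If $\nu(x)=\nu(y)=j<\infty$, then one of $x+y$ and $x-y$ has valuation exactly $j+1$. For $\omega^\pm=\alpha\pm\beta$, these facts give (b), (c) and the converse in (a).

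Suppose now that $\delta=\omega^\pm-(\alpha\pm\beta)$ is non-zero for one of the signs, and let $j=\nu(\delta)$. Choose $c,r$ with $\nu(x)=j+1$ and $\nu(y)=j+2$. Then $\omega^\pm+(c\pm r)=\delta+x\pm y$ has valuation $j$. So the three values in \eqref{eq:sync} are all different.
\end{proof}

Let $\theta=1+4+4^2+\cdots\in\Lambda$. For every power of two $E\ge4$,
\begin{equation}\label{eq:theta}
E/4\le(\theta\bmod E)\le3E/4.
\end{equation}

\paragraph{Labels}
Every column and every row will carry a label from a finite set. The column labels depend on parameters $(\alpha,\xi)$, and the row labels depend on parameters $(\beta,\eta,\sigma)$. Here $\alpha,\beta\in\Lambda$, the pair $(\xi,\eta)$ is a grid, and $\sigma\in\cD$. The column labels include a ruler of phase $\alpha$. The row labels include rulers of phases $\beta$ and $\beta+\theta$. Every column and row is also labeled with its position in its $1$-interval, and every row with the table $\sigma_1$.

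More components will be added below. Each of them is attached to one of the phases $\alpha,\beta,\beta+\theta$. It is computed by an algorithm from the parameters and the index of the line, in a way that commutes with translations. On the exceptional line of that phase the algorithm diverges, and the component is arbitrary.

The column labelings obtained for all values of the parameters form an effective shift on $\Z$, and so do the row labelings. Indeed, say that a value of the parameters \emph{refutes} a finite word if one of the algorithms stops with an answer contradicting the word or, in the case of rows, if $\sigma\notin\cD$. This is an effectively open condition. By compactness, the words refuted by all values of the parameters can be enumerated. Again by compactness, a sequence without such words agrees with one value of the parameters. The same argument shows that the set of all rulers is an effective shift.

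By Theorem~\ref{th:lift}, we get a sofic shift by superimposing a column labeling, a row labeling, and four rulers constant along diagonals. We use the diagonal rulers to impose \eqref{eq:sync} for both pairs of phases $(\alpha,\beta)$ and $(\alpha,\beta+\theta)$. From now on we only add finite data on cells and on edges between cells, subject to local rules. The resulting shift is therefore sofic.

A column has \emph{level} $k\ge2$ if $\nu(\alpha+c)=j_k$. A row has level $k$ \emph{for the phase} $\beta'\in\{\beta,\beta+\theta\}$ if $\nu(\beta'+r)=j_k$. Lines of level $k$ recur with period $2q_k$. By Lemma~\ref{l:rulers}(b), the junctions on such a line, for the pair $(\alpha,\beta')$, are exactly its crossings with the perpendicular lines of level $k$. In particular, it forms no junction with an exceptional line.

\subsection{Passing letters from parents to children}\label{s:wires}

In this subsection, the levels of rows, the junctions and the overpasses refer to the phase $\beta$. For every $k\ge2$ the labels mark the following lines of level $k$:
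\begin{itemize}
\item the \emph{head column}: the first one in the middle third of each $(k-1)$-interval of columns;
\item the \emph{link row}: the first one in the middle third of each $(k-1)$-interval of rows;
\item the \emph{cut column}: the first one in each $k$-interval of columns;
\item the \emph{cut row}: the first one in each $(k-1)$-interval of rows;
\item the \emph{pointer} $c-q_k$, for each head column $c$ of level $k+1$.
\end{itemize}
All these lines exist and have level $k$, by (P2). The marks do not mention $k$, except that the link rows of level $2$ get an additional mark. Each block of rank $k-1$ is crossed by one head column and one link row of level $k$. We call them the head column and the link row of the block.

Every edge between vertically adjacent cells carries a pair $(z,e)\in\Sigma\times\Gamma$. Every edge between horizontally adjacent cells carries a letter $p\in\Sigma$ and a one-bit flag. Every cell carries a letter $z^*\in\Sigma$. The rules are as follows.
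\begin{itemize}
\item[(R1)] The pairs $(z,e)$ below and above a cell are equal, unless the cell is a junction on a cut row. The letters $p$ on its left and right are equal, unless it is a junction on a cut column.
\item[(R2)] The flag on the right of a cell is $1$ at a junction on a pointer, and it is $0$ at an overpass. At other cells it equals the flag on the left.
\item[(R3)] At a junction of a head column and a link row, $z=e(p)$.
\item[(R4)] At an overpass on a link row with flag $1$ on the left, $p=z$.
\item[(R5)] The letter $z^*$ is constant on each block of rank $1$. At a junction of a head column and a link row of level $2$, it equals $z$.
\end{itemize}
The \emph{visible letter} of a cell is $\sigma_1[u,v](z^*)$, where $(u,v)$ is the position of the cell in its block of rank $1$. Our final projection keeps only this letter.

Let $B$ be a block of rank $k-1\ge1$. By (R1), its head column carries a constant pair throughout $B$, except possibly in the lowest $2q_k$ rows. Denote this pair by $(z(B),e(B))$.

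\begin{lemma}\label{l:wires}
The rules \textup{(R1)--(R5)} imply that
\begin{equation}\label{eq:child}
z(B)=e(B)\bigl(z(B')\bigr)
\end{equation}
for every block $B$ of positive rank with parent $B'$, and that $z^*=z(B)$ on every block $B$ of rank $1$. Conversely, if $\alpha,\beta\notin\Z$, every family of pairs $(z(B),e(B))$ satisfying \eqref{eq:child} is realized by data obeying these rules.
\end{lemma}

\begin{proof}
Consider a row of level $k$ and a head column $c$ of level $k+1$. The columns strictly between the pointer $c-q_k$ and $c$ have valuations below $j_k$, so they meet the row in neither junctions nor overpasses. The column $c$ meets it in an overpass, by (P2) and Lemma~\ref{l:rulers}(c). Hence the flag on this row is $1$ exactly between each pointer of level $k$ and its head column. So, on a link row of level $k$, rule (R4) applies exactly at the head columns of level $k+1$. Rule (R3) applies exactly at those of level $k$.

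The cuts divide the head columns of level $k$ into segments, one for each block of rank $k-1$. They divide a link row of level $k$ into segments, one for each block of rank $k$ that it crosses. The ends of each segment are displaced from the sides of its block, upwards or to the right, by less than $2q_k$.

Let $B$ have rank $k-1$. Its link row meets the head columns of $B$ and $B'$ at distance at least $s_k/3>2q_{k+1}$ from the bottom sides of $B$ and $B'$ and from the left side of $B'$. Thus these two crossings lie on the same segment of the link row, and on the vertical segments belonging to $B$ and $B'$, respectively. Rules (R4) and (R3) say there that $p=z(B')$ and $z(B)=e(B)(p)$. This gives \eqref{eq:child}. The statement about $z^*$ is (R5).

For the converse, write $(z(B),e(B))$ on the vertical segment of $B$, and write $z(B')$ on the horizontal segments belonging to $B'$. Put constant data on the remaining columns and rows, and put $z^*=z(B)$ on each block $B$ of rank $1$. Set the flags as described above, and to $0$ on rows that have no level. There are no exceptional lines, so we have accounted for all the cells where (R3)--(R5) apply.
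\end{proof}

Call the guess $e(B)$ \emph{correct} if it equals $\sigma_k[u,v]$, where $B$ is the child in position $(u,v)$ of a block of rank $k$. It remains to enforce that all guesses are correct.

\subsection{Machines on a shared tape}\label{s:machines}

Encode the elements of $\Gamma$ by $\gamma\ge1$ bits, and put
\[
\lambda=2\gamma+D+1,\qquad\kappa=4\lambda(M+1).
\]
We add $2K$ layers, called \emph{checkers}. There is one for each residue class modulo $K$ and each phase $\beta'\in\{\beta,\beta+\theta\}$. A checker \emph{serves} all the levels $k\ge2$ in its residue class. The checkers read the guesses but do not interact with each other, so we describe one of them. The levels of rows and the junctions now refer to its phase $\beta'$.

In this layer, every edge between vertically adjacent cells carries a \emph{shared symbol} of $\kappa$ bits, a \emph{private bit}, and a \emph{state bit}. The label of every column includes an \emph{initial bit}. The label of every row includes an instruction from the following finite list, which determines the data above the row from the data below it. Anything not mentioned in an instruction passes upwards unchanged.
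\begin{itemize}
\item \emph{Idle:} do nothing.
\item \emph{Move the shared tape} left or right: every shared symbol goes to the adjacent column.
\item \emph{Move the private tape} left or right: the private bit at each junction goes to the next junction.
\item \emph{Load:} at each junction, replace the private bit with the initial bit of the column.
\item \emph{Apply $F$:} at each junction on a head column, replace the shared symbol, the private bit and the state bit with the value of $F$ on these three items and the guess $e$. Here $F$ is any function between the corresponding finite sets.
\item \emph{Test:} at each junction on a head column, the private bit must be $0$.
\end{itemize}
All these are local rules. For the moves, the data in transit are carried by the edges along the row. A row is idle unless it is exceptional or has a level served by the checker.

Fix a served level $k$, and consider for the moment only the rows of this level. Every head column of level $k$ then behaves as a machine with two tapes. The cells of the shared tape correspond to all the columns, and the cells of the private tape to the columns of level $k$. Moving a tape amounts to moving the heads of all the machines in the opposite direction. All these machines receive the same instructions.

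Neighboring head columns are at least $W_{k-1}-2q_k\ge W_{k-1}/2$ apart. This distance corresponds to at least $W_{k-1}/(4q_k)\ge\sqrt{s_k}$ private cells. Therefore the machines do not interfere, provided that each uses only
\begin{equation}\label{eq:space}
\text{the first $W_{k-1}/2$ shared cells and the first $\sqrt{s_k}$ private cells,}
\end{equation}
counted to the right from the initial positions of its heads.

Put $\ell=\lceil\log s_k\rceil$. The \emph{address} of a machine is the position $u\in[0,a_k)$ of its $(k-1)$-interval of columns within the enclosing $k$-interval. By (P1), the address fits in $D\ell$ bits. We take these as the initial bits of $D\ell$ consecutive columns of level $k$, starting at the head column. All other initial bits are $0$.

A \emph{step} consists of the rows of level $k$ in the middle third of a $(k-1)$-interval of rows. There are at least $H_{k-1}/(6q_k)-2\ge\sqrt{s_k}$ of them. Throughout a step, each machine sees the guess $e(B)$ of the block of rank $k-1$ that it is crossing.

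\begin{lemma}\label{l:circuits}
Within one step, the machines can evaluate any given Boolean circuit of size $\poly(\ell)$, where the polynomial depends only on $M,D,\Sigma$. The circuit may read $e(B)$. It may also read and overwrite the first $\poly(\ell)$ private cells, and the machine's shared cells within distance $\poly(\ell)$ of its shared head. The instructions can be computed from the circuit.
\end{lemma}

\begin{proof}
A constant or a bit of $e(B)$ is written in a private cell by moving there and applying a suitable $F$. Bits are copied between the two tapes in the same way. For a NAND gate, the machine visits the first argument and stores it in the state bit, visits the second argument and updates the state bit, and then writes the result in a third private cell. Each operation costs $\poly(\ell)$ instructions, and the movements do not depend on the data. The total number of instructions and private cells is $\poly(\ell)$, which is less than $\sqrt{s_k}$.
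\end{proof}

\subsection{The programs}\label{s:programs}

A row $r$ is a \emph{$k$-boundary} of the checker if $E_k$ divides $\beta'+r$. The rows strictly between two consecutive $k$-boundaries form a \emph{$k$-epoch}. The $k$-intervals of rows contained in an epoch are its \emph{rounds}. We number them $0,\ldots,m-1$ from the bottom. By (P3), we have $m>2a_k$. The $\mu=m-2a_k$ rounds with numbers $a_k,\ldots,m-a_k-1$ are called the \emph{middle rounds}.

A round contains $b_k$ steps. During a round, a machine with address $u$ sees $b_k$ guesses, which ought to be
\[
\sigma_k[u,0],\ \ldots,\ \sigma_k[u,b_k-1].
\]
So the machine reads an alleged copy of the same vector in every round, and we are in the setting of Lemma~\ref{l:protocol}.

Divide $\{0,\ldots,b_k-1\}$ into $g=\lceil b_k/\ell\rceil$ consecutive groups of at most $\ell$ indices. Let $x_{u,h}$ be the integer whose binary expansion lists the entries $\sigma_k[u,v]$ with $v$ in the $h$-th group. It is less than $L=2^{\gamma\ell}$. We have
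\[
\mu g\le mH_k\le E_k\le32s_k^D\le2^{(D+1)\ell},
\]
so the modulus $U=2^{\lambda\ell}$ satisfies $U\ge\mu gL^2$.

Each machine keeps $S$ on the private tape, and $G_1,\ldots,G_g$ on the shared tape. A register occupies a slot of $\lceil\lambda\ell/\kappa\rceil$ shared cells, in which any spare bits are left untouched. Any contents of the slot represent a residue modulo $U$. The total length of the slots is at most
\[
\Bigl(\frac{b_k}{\ell}+1\Bigr)\frac{2\lambda\ell}{\kappa}\ \le\ \frac{2\lambda(M+1)W_{k-1}}{\kappa}\ =\ \frac{W_{k-1}}{2},
\]
as required in \eqref{eq:space}. This is the only use of the assumption $b_k=O(W_{k-1})$.

Number the slots $0,\ldots,g-1$ from left to right. We place $G_1,\ldots,G_g$ in the slots $0,2,4,\ldots,5,3,1$, that is, in the even slots in increasing order and then in the odd slots in decreasing order. In this way the shared head gets from any register to the cyclically next one in $O(\ell)$ moves.

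The program for an epoch is the following. At the start of round $0$, the machines load their addresses and set $S=0$. In round $i$, during the steps of the $h$-th group, each machine collects the guesses that it sees into an integer $y<L$ on its private tape. In the last step of this group:
\begin{itemize}
\item if $i<a_k$, the machines with address $u=i$ perform the opening operation for $G_h$, with the value $x_{u,h}$;
\item if round $i$ is a middle round, every machine performs the reading operation for $G_h$, with its own $y$;
\item if $i\ge m-a_k$, the machines with address $u=i-(m-a_k)$ perform the closing operation for $G_h$, with the value $x_{u,h}$.
\end{itemize}
Then the shared heads move to the cyclically next register. At the end of round $m-1$, the machines test every bit of $S$, and both tapes return to their initial positions. All unused rows of level $k$ are idle.

In any one step, the true table is needed for at most one address. So the step is described by a single circuit of size $\poly(\ell)$, common to all the machines. In the first and last $a_k$ rounds, this circuit contains the numbers $u$, $x_{u,h}$ and $\mu$ as constants. It compares $u$ with the address of the machine, and it leaves $S$ and $G_h$ unchanged if they differ. By Lemma~\ref{l:circuits}, the circuit fits in the step, and there is room for the $\poly(\ell)$ instructions that load, move and test.

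The instruction of a non-exceptional row can be computed from its index and $(\beta,\eta,\sigma)$. We find the level $k$ of the row, if it has one, then locate its epoch and write down the program above using $\sigma_k$. Thus the instructions are components of the row labels of the kind allowed in Section~\ref{s:levels}. This completes the construction.

We now take into account that all the levels served by a checker use the same shared tape.

\begin{lemma}\label{l:epoch}
Let $k$ be a level served by a checker. Put arbitrary data of this checker below the first row of a $k$-epoch, and execute the instructions of all the rows in the epoch.
\begin{itemize}
\item[(a)] If all the tests in the epoch succeed, then the guesses of all blocks of rank $k-1$ in its middle rounds are correct, and the shared tape leaves the epoch exactly as it entered.
\item[(b)] If the guesses of all blocks are correct, then all the tests in the epoch succeed.
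\end{itemize}
\end{lemma}

\begin{proof}
We use induction on the served levels. Since $E_k$ divides $q_{k+K}$, all rows of higher served levels are $k$-boundaries. So is the exceptional row, if there is one. None of these rows lies in the epoch. Rows of lower levels have no junctions on the columns of level $k$, so they do not change the private bits or the state bits there.

We claim that the lower levels have no effect on what the machines of level $k$ see on the shared tape. This is clear if $k$ is the lowest served level. Otherwise, the $k$-epoch consists of whole $(k-K)$-epochs separated by single rows, the $(k-K)$-boundaries. Every row of level $k$ is such a boundary, by (P3). No row of level at most $k-K$ is, because $q_{k-K}<E_{k-K}$. Hence each separating row is idle or has level $k$. All the tests in the $(k-K)$-epochs succeed: in case (a) by assumption, and in case (b) by induction. By (a) for level $k-K$, each of these epochs restores the shared tape. This proves the claim.

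Consequently, the machines of level $k$ run as if all other rows were idle. Each of them executes the procedure of Lemma~\ref{l:protocol}, with the initial values of its registers read from the incoming shared tape. Its final tests succeed if and only if all the guesses that it has seen in the middle rounds are correct. In that case its registers are restored. The other shared bits are never changed, and the total displacement of the tape is zero. Both statements follow.
\end{proof}

\begin{lemma}\label{l:cover}
For $k\ge2$, every $k$-interval of rows is a middle round for at least one of the two checkers serving level $k$.
\end{lemma}

\begin{proof}
Suppose that the interval is not a middle round for a checker. Then it contains a $k$-boundary, or it is among the first or last $a_k$ rounds of an epoch. In both cases, each of its rows is within distance $(a_k+1)H_k\le A_k$ of a $k$-boundary. If this happened for both checkers, two boundaries of different phases would be at most $2A_k$ apart. By \eqref{eq:theta} and (P3), their distance is at least $E_k/4\ge4A_k$.
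\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We show that the projection of our sofic shift to the visible letters is $\cS(\cD)$.

Take a configuration that satisfies all the rules, and fix parameters $(\alpha,\xi)$ and $(\beta,\eta,\sigma)$ that agree with its labels. By Lemmas~\ref{l:epoch}(a) and~\ref{l:cover}, all its guesses are correct. By Lemma~\ref{l:wires}, the letters $z(B)$ and the visible letters form a parsing for $\sigma$. So the visible configuration belongs to $\cS(\cD)$.

Conversely, take a configuration of $\cS(\sigma)$ with $\sigma\in\cD$, and fix a parsing with grid $(\xi,\eta)$. Choose $\alpha,\beta\in\Lambda$ so that none of $\alpha,\beta,\beta+\theta$ is an integer. Write the corresponding labels, and choose the diagonal rulers by Lemma~\ref{l:rulers}(a). By Lemma~\ref{l:wires}, the letters of the parsing and the correct guesses can be placed on the wires.

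It remains to fill in each checker. Any finite interval of rows lies in a single $k$-epoch for all large $k$, since $\beta'+r\ne0$ for every $r$. Lemma~\ref{l:epoch}(b) provides valid data for the checker on this strip. By compactness, there are valid data on the whole plane.
\end{proof}

\section{Conclusion}

Polynomial block complexity does not allow any improvement in the order of the bound of Theorem~\ref{th:dls}. For computable sequences of square substitutions over a fixed alphabet with at least two letters, that bound determines exactly the sizes for which soficness can fail. In these shifts, levels that each need a fixed fraction of the capacity of the plane can coexist in infinite number.

Our construction is two-dimensional and uses a fixed alphabet and deterministic substitutions. In these respects the criterion of~\cite{cgpv} is more general. It would be useful to have that generality at the linear threshold.

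\begin{problem*}
Consider a computable sequence of $n_k\times n_k$ substitutions between alphabets of growing size. Suppose that the full table of the $k$-th substitution takes $O(n_1\cdots n_k)$ bits. Is the resulting shift always sofic?
\end{problem*}

\appendix

\section{Proof of Lemma~\ref{l:parameters}}

We may divide the indices $k$ computably into finite groups of consecutive indices, and replace the substitutions in each group by their composition. This does not change the shift. The new set of sequences is the image of $\cD$ under a total computable map, so it is effectively closed by compactness. By the assumptions of Theorem~\ref{th:main}, property (P1) holds for all $k\ge2$ with some positive integers $M$ and $D$.

\smallskip
\underline{Stage 1: making the areas grow quickly.}
Let the index $1$ form a group by itself. A group that begins at $k\ge2$ ends at the largest $k'\ge k$ with $A_{k'}\le A_{k-1}s_k$. If there is no such $k'$, it ends at $k'=k$.

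A group consisting of one index satisfies (P1) as before. For a longer group, the height of the composed substitution is at most $A_{k'}/A_{k-1}\le s_k\le W_{k-1}$, and $A_{k'}\le s_k^{D+1}$. In every case,
\[
A_{k'+1}>A_{k-1}s_k\ge A_{k-1}^{1+1/D}.
\]
After renumbering the groups and replacing $D$ with $D+1$, we therefore have (P1) and
\begin{equation}\label{eq:growth}
A_{k+2}\ge A_k^{1+1/D}\qquad\text{for all }k\ge1.
\end{equation}
Now we can merge any number of initial substitutions into one. This preserves (P1) and \eqref{eq:growth} with the same constants, and it makes $s_2$ as large as we wish.

\smallskip
\underline{Stage 2: the choice of $q_k$.}
Put
\[
j_k=k+3\Bigl\lfloor\frac{\log A_k}{12D^2}\Bigr\rfloor .
\]
This sequence is strictly increasing, and $j_k\equiv k\pmod3$. For $k\ge2$ we have
\[
\tfrac12A_k^{1/(4D^2)}\le q_k\le2^kA_k^{1/(4D^2)}.
\]
By (P1), $A_{k+1}\le s_{k+1}^D\le A_k^D\le s_k^{D^2}$, and so $q_{k+1}\le2^{k+1}s_k^{1/4}$. By \eqref{eq:growth},
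\[
D\log s_k\ge\log A_k\ge(1+1/D)^{\lfloor(k-1)/2\rfloor}.
\]
Hence $2^{k+1}$ is bounded by a polynomial in $\log s_k$ that depends only on $D$. If $s_2$ is large enough, we get $q_{k+1}\le s_k^{1/3}$ for all $k\ge2$. This proves (P2).

\smallskip
\underline{Stage 3: the choice of $E_k$ and $K$.}
Let $E_k$ be the least power of two that is at least $16A_k$. Choose an even $K$ with $(1+1/D)^{K/2}\ge8D^2$. Then $A_{k+K}\ge A_k^{8D^2}$ by \eqref{eq:growth}. Since we may assume that $A_k\ge64$, we obtain
\[
q_{k+K}\ge\tfrac12A_k^2\ge32A_k\ge E_k .
\]
This proves (P3). \qed

\end{document}
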